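# Variance-Adaptive Minimax Bounds with Dimension-Free Constants for Simulation Optimization in Continuous Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simulation optimization over a $d$-dimensional cube when the objective lies between two multiples of $\|\mathbf x-\mathbf x^*\|_\infty^\alpha$. Du and Hong proved a lower bound on the optimization error that is the maximum of a polynomial and an exponential term, with unspecified constants. We prove lower and upper bounds whose constants are independent of the dimension, the variance and the budget. Let $\kappa^\alpha$ be the ratio of the two multiples. For $\kappa\in[2,3)\cup(3,4)\cup(5,6)\cup(7,8)\cup\cdots$, the bounds determine the minimax budget up to such constants. For every other $\kappa>1$ that is not an odd integer, they determine it up to a factor $O(d)$. They also reveal an initial cost that can be exponentially larger than the cost of each later refinement, and a polynomial factor in $d$ that depends on the parity of $\lfloor\kappa\rfloor$.

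## 1 Introduction

This paper asks how many simulation observations are needed to minimize a function of continuous decision variables to a given accuracy. The problem is known as continuous simulation optimization (CSO). The objective need not be convex or smooth, gradients are unavailable, and observations may be noisy. Performance is measured by the expected optimality gap after a budget of $n$ observations.

The dependence on $n$ and on the noise variance $\sigma^2$ is largely understood. For noisy strongly convex problems the optimal order is $n^{-1/2}$ (Shamir, 2013). For non-convex objectives whose upper and lower envelopes have the same order at the optimum, tree search attains this order up to logarithms (Valko et al., 2013) and converges exponentially without noise (Munos, 2014). Bartlett et al. (2019) nearly attain both rates with one algorithm. Du and Hong (2025) proved the corresponding lower bound

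$$b_3\max\{(\sigma^2/n)^{1/2},K^{-b_4n}\}\qquad\text{for } n\ge\max\{b_1\sigma^2,b_2\}.$$

Du and Hong (2026) extend this analysis to envelopes of different orders, and assess tightness in $n$ and $\sigma^2$ up to logarithms.

These rates do not say how large the budget must be, because their constants hide the dimension. The closest work on this point is Liu et al. (2024). For the same growth condition in doubling dimension $d$, they bound the cumulative regret by $\tilde O(a_+^d\sqrt n)$ and $\Omega(a_-^d\sqrt n)$, with unmatched bases $a_\pm$. They also obtain optimization error $O(\sqrt{\log n/n}\,\log\log n)$. Cabello and Giannopoulos (2024) prove exponential bounds, also unmatched, for a related Euclidean search problem in which approximate distances are observed and the cost is path length.

We seek bounds that lose no factor depending on $d$, $\sigma$ or $n$. For example, when $3<\kappa<4$, we show that the budget needed for error $\varepsilon$ has exact order

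$$2^d\left(\sigma^2/\varepsilon^2+\log(1/\varepsilon)\right).$$

When $2\le\kappa<3$, it has exact order

$$2^d\left(1+\sigma^2\log(1/\varepsilon)\right)+d\log(2d)\,\sigma^2/\varepsilon^2+d\log(1/\varepsilon).$$

The main algorithmic step shrinks all $d$ sides of a cube at the cost, up to a constant, of shrinking one. This saving is available when $\lfloor\kappa\rfloor\ge3$ is odd. Our lower bounds show that it is impossible when $\lfloor\kappa\rfloor$ is even.

## 2 Problem Formulation

We consider $\min_{\mathbf x\in\mathcal X}y(\mathbf x)$ over a $d$-dimensional hypercube $\mathcal X$, under the assumptions of Du and Hong (2025). Throughout, $\|\cdot\|$ is the maximum norm and $[d]=\{1,\dots,d\}$.

**Assumption 1.** *The objective has a unique minimizer $\mathbf x^*$. We write $y^*=y(\mathbf x^*)$.*

**Assumption 2.** *For fixed $\alpha>0$ and $M>\tilde M>0$,*

$$\tilde M\|\mathbf x-\mathbf x^*\|^\alpha\le y(\mathbf x)-y^*\le M\|\mathbf x-\mathbf x^*\|^\alpha\qquad\text{for all }\mathbf x\in\mathcal X.$$

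Put $\kappa=(M/\tilde M)^{1/\alpha}>1$. By rescaling, we take $\mathcal X=[0,1]^d$, $\tilde M=1$ and $M=\kappa^\alpha$. Continuity away from $\mathbf x^*$ is not required.

**Assumption 3.** *Given the sampled solution $\mathbf x$, the noise $\xi=Y(\mathbf x)-y(\mathbf x)$ is independent of the past and satisfies $\mathbb Ee^{t\xi}\le e^{t^2\sigma^2/2}$ for all real $t$, where $\sigma\ge0$.*

**Assumption 4.** *Each sampled solution $\mathbf x_1,\dots,\mathbf x_n$, and the output $\hat{\mathbf x}$, is a measurable function of the preceding history and independent randomness. The output is one of the sampled solutions.*

The algorithm may know $d,\alpha,\kappa,\sigma$ and $n$, but it does not know $y^*$. Let $\mathcal C$ be the class of problems satisfying Assumptions 1–3. The minimax optimization error is

$$\mathcal E_n=\inf_{\text{algorithms}}\ \sup_{\mathcal C}\ \mathbb E[y(\hat{\mathbf x})-y^*].$$

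Let $N(\varepsilon)$ be the smallest budget with which some algorithm has error at most $\varepsilon$ on all of $\mathcal C$. **The positive constants $c,C,\varepsilon_0$ below depend only on $\alpha$ and $\kappa$.** The values of $c$ and $C$ may change from line to line.

## 3 Main Results

Define

$$p=\left\lfloor\frac{\kappa+1}2\right\rfloor,\qquad q=\left\lfloor\frac\kappa2\right\rfloor+1,$$

$$\Phi(A,B)=q^d\left(1+\sigma^2\log\frac1\varepsilon\right)+A\,\frac{\sigma^2}{\varepsilon^2}+B\log\frac1\varepsilon .$$

For $p\ge2$, let $\kappa_p\in(2p,2p+1)$ solve $\kappa_p+2/\kappa_p=2p+1$.

**Theorem 1.** *For all $d\ge1$, $\sigma\ge0$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\,\Phi(A_-,B_-)\le N(\varepsilon)\le C\,\Phi(A_+,B_+),$$

*with the coefficients below. A single entry means that the lower and upper coefficients are equal. In the last four rows, $p\ge2$.*

| Range of $\kappa$ | $A_-$ to $A_+$ | $B_-$ to $B_+$ |
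|---|---|---|
| $1<\kappa<2$ | $d$ to $d\log(2d)$ | $d$ |
| $2\le\kappa<3$ | $d\log(2d)$ | $d$ |
| $\kappa=2p-1$ | $p^d$ | $(p-1)^d$ to $p^d$ |
| $2p-1<\kappa<2p$ | $p^d$ | $p^d$ |
| $2p\le\kappa<\kappa_p$ | $d^{1/p}p^d$ to $dp^d$ | $p^d$ to $dp^d$ |
| $\kappa_p\le\kappa<2p+1$ | $dp^d$ | $p^d$ to $dp^d$ |

The first term of $\Phi$ is the cost of the first localization of $\mathbf x^*$. Later localizations can be cheaper, because the algorithm can then sample outside the cube known to contain $\mathbf x^*$. The other two terms correspond to the variance-dependent and variance-independent terms of Du and Hong. In their form, the fourth row reads as follows.

**Corollary 1.** *Let $2p-1<\kappa<2p$ with $p\ge2$, and put $\omega=\min\{1,(p^d\sigma^2/n)^{1/2}\}$. For all $n,d\ge1$ and $\sigma\ge0$,*

$$c\max\{\omega,e^{-Cn/p^d}\}\le\mathcal E_n\le C\max\{\omega,e^{-cn/p^d}\}.$$

*Proof.* Here $q=p$, so $N(\varepsilon)$ has order $p^d(\sigma^2/\varepsilon^2+\log(1/\varepsilon))$. With suitable constants, $N(\varepsilon)>n$ for $\varepsilon=\varepsilon_0e^{-Cn/p^d}$ and, if $\sigma>0$, for $\varepsilon=c\omega$. Conversely, $N(\varepsilon)\le n$ when $\varepsilon$ is the claimed upper bound and $\varepsilon\le\varepsilon_0$. If that bound exceeds $\varepsilon_0$, use $\mathcal E_n\le\kappa^\alpha$ and enlarge $C$. ∎

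In this range, small noise therefore starts to dominate the error at a budget of order $p^d\log(1/\sigma)$.

We prove the lower bounds in Sections 3.1–3.3 and the upper bounds in Section 3.4. For the lower bounds, fix an algorithm with budget $n$ and error at most $\varepsilon$ on $\mathcal C$. It suffices to bound $n$ below by each term separately. We write $u=\kappa-1$.

### 3.1 Two lemmas that compare problems

Both lemmas use standard change-of-measure arguments; compare Locatelli and Carpentier (2018) and Du and Hong (2026). For bounds proportional to $\sigma^2$, we assume $\sigma>0$ and use $\mathcal N(0,\sigma^2)$ noise. The laws of a run under objectives $y$ and $y'$ then satisfy

$$\mathrm{KL}(P_y\|P_{y'})=\frac1{2\sigma^2}\,\mathbb E_y\sum_{t=1}^n\big(y(\mathbf x_t)-y'(\mathbf x_t)\big)^2.\tag{1}$$

**Lemma 1.** *If $P(F)\ge1/2$, then $P'(F)\ge\frac14\exp(-2\,\mathrm{KL}(P\|P'))$.*

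*Proof.* Data processing gives $\mathrm{KL}(P\|P')\ge P(F)\log(1/P'(F))-\log2$. ∎

For $0<L\le1$ and $\theta\in[0,L]^d$, define

$$g(\mathbf x)=\max\{L,\|\mathbf x\|\}^\alpha,\qquad y_\theta(\mathbf x)=\min\{g(\mathbf x),(\kappa\|\mathbf x-\theta\|)^\alpha\}.$$

Both $\mathbf x$ and $\theta$ are nonnegative, so $\|\mathbf x-\theta\|\le\max\{L,\|\mathbf x\|\}$. Thus $y_\theta$ satisfies Assumptions 1–2, with minimizer $\theta$ and minimum $0$.

Call $H_\theta=\{\mathbf x:y_\theta(\mathbf x)\ne g(\mathbf x)\}$ the *hole* of $\theta$. For $\mathbf x\in H_\theta$ we have $\kappa\|\mathbf x-\theta\|<\max\{L,\|\mathbf x\|\}\le L+\|\mathbf x-\theta\|$. This gives three facts.

- **(H1)** $\|\mathbf x-\theta\|<L/u$.
- **(H2)** If $\|\mathbf x\|\le L$, then $\|\mathbf x-\theta\|<L/\kappa$.
- **(H3)** If $\|\mathbf x\|=x_i>L$, then $\theta_i>uL/\kappa$.

By (H1), $|y_\theta-g|\le b:=(\kappa L/u)^\alpha$ everywhere.

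Given a prior on $\theta$, let $P_1$ be the joint law of $\theta$ and a run on $y_\theta$. Let $P_0$ be the joint law of $\theta$ and an independent run on $g$.

**Lemma 2.** *Suppose $L^\alpha\ge8\varepsilon$, and the prior satisfies $\Pr(\mathbf x\in H_\theta)\le1/K$ for every $\mathbf x$, where $K\ge2$. Then*

$$n\ge K/2\qquad\text{and}\qquad n\ge K\sigma^2b^{-2}\log\frac{L^\alpha}{4\varepsilon}.$$

*Proof.* Let $F=\{\hat{\mathbf x}\notin H_\theta\}$. The error on $F$ is at least $L^\alpha$, so $P_1(F)\le\varepsilon/L^\alpha\le1/8$.

With zero noise, the runs on $g$ and $y_\theta$ agree until they enter $H_\theta$. Hence $P_1(F)\ge1-n/K$, which gives the first bound.

With Gaussian noise, $P_0(F)\ge1/2$, and (1) gives $\mathrm{KL}(P_0\|P_1)\le nb^2/(2K\sigma^2)$. Lemma 1 gives the second bound. ∎

**The initial cost.** For $\kappa\ge2$, take $L=1$ and the uniform prior on $\{0,\frac1{q-1},\dots,1\}^d$. The spacing is at least $2/\kappa$, so the holes are disjoint by (H2). Lemma 2 with $K=q^d$ gives the first term of $\Phi$. For $\kappa<2$ we have $q=1$, and that term is dominated by the other two.

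### 3.2 The variance-dependent lower bound

**Lemma 3.** $n\ge cA_-\sigma^2/\varepsilon^2$.

*Proof.* **(a) The coefficient $d$, for every $\kappa>1$.** Set $(L/16)^\alpha=2\varepsilon$, and let $\theta$ be uniform on $[0,L]^d$. For $F=\{\|\hat{\mathbf x}-\theta\|\le L/16\}$, we have $P_1(F)\ge1/2$ and $P_0(F)\le8^{-d}$. Since $\mathrm{KL}(P_1\|P_0)\le nb^2/(2\sigma^2)$, Lemma 1 gives $nb^2/\sigma^2\ge d\log8-\log4\ge d\log2$.

In (b)–(d), assume $p\ge2$ and set $L^\alpha=8\varepsilon$. Lemma 2 then gives $n\ge cK\sigma^2/\varepsilon^2$. Let

$$R=\{2jL/u:0\le j<p\}\subset[0,L].$$

By (H1), a given $x_i$ is compatible with at most one value $\theta_i\in R$.

**(b) The coefficient $p^d$.** The uniform prior on $R^d$ has $K=p^d$.

**(c) The coefficient $d^{1/p}p^d$, for $\kappa\ge2p$.** Now

$$\max R\le(\kappa-2)L/u<uL/\kappa.\tag{2}$$

Let $m\ge0$ be the largest integer with $m2^m\le d$, and choose a uniformly random $m$-element set $S\subset[d]$. Given $S$, draw the coordinates independently. For $i\in S$, let $\theta_i$ be uniform on $R'=\{jL/p:0\le j\le p\}$. For $i\notin S$, let it be uniform on $R$.

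If $\|\mathbf x\|\le L$, then (H2) leaves at most one value of $R'$ in each coordinate. Hence

$$\Pr(\mathbf x\in H_\theta)\le p^{-(d-m)}(p+1)^{-m}.$$

If $\|\mathbf x\|=x_i>L$, then (H3) and (2) force $i\in S$. Since $u\ge p$, (H1) leaves at most two values of $R'$ in each coordinate. The preceding bound therefore holds with an extra factor $(m/d)2^m\le1$.

We may thus take $K=p^d(1+1/p)^m$. Since $m/\log_2d\to1$ and $\log_2(1+1/p)>1/p$, we have $K\ge cd^{1/p}p^d$.

**(d) The coefficient $dp^d$, for $\kappa\ge\kappa_p$.** By (b), assume $d\ge2$. The inequality $\kappa+2/\kappa\ge2p+1$ is equivalent to $L-\max R\ge2L/\kappa$. Use the uniform prior on points with one coordinate equal to $L$ and all others in $R$.

Their holes are disjoint. If $\|\mathbf x\|\le L$, then (H2) determines every coordinate of $\theta$. If $\|\mathbf x\|=x_i>L$, then (H3) and (2) force $\theta_i=L$, and (H1) determines the other coordinates. Thus $K=dp^{d-1}$.

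**(e) The coefficient $d\log(2d)$, for $\kappa\ge2$.** By (a), we may assume that $d$ is large. We use a different family, for which optimization amounts to recovering $d$ bits from noisy queries, in the spirit of Feige et al. (1994).

Set $(L/2)^\alpha=4\varepsilon$. For $\theta\in\{0,L\}^d$, let $Z_\theta=\{i:\theta_i=0\}$ and $V_\theta=\{\mathbf x:\|\mathbf x-\theta\|<L/2\}$. Define

$$f_\theta(\mathbf x)=\begin{cases}\|\mathbf x\|^\alpha,&\|\mathbf x\|\ge2L,\\ \big(\max(\{L\}\cup\{x_i:i\in Z_\theta\})\big)^\alpha,&\|\mathbf x\|<2L.\end{cases}$$

Let $\bar y_\theta$ equal $\|\mathbf x-\theta\|^\alpha$ on $V_\theta$ and $f_\theta$ elsewhere. In the first case above, $\|\mathbf x-\theta\|\le\|\mathbf x\|\le2\|\mathbf x-\theta\|$. In the second, $f_\theta=\max\{L,\|\mathbf x-\theta\|\}^\alpha$. Hence $\bar y_\theta$ satisfies Assumptions 1–2. Any two of these functions differ by at most $\bar b=(2L)^\alpha$. Put $\nu=n\bar b^2/\sigma^2$.

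Let $\mathcal L$ list the vertices $\theta$ for which $V_\theta$ contains $\hat{\mathbf x}$ or receives more than $\sigma^2/(16\bar b^2)$ observations. The sets $V_\theta$ are disjoint, so $|\mathcal L|\le1+16\nu$. Under $\bar y_\theta$, Markov's inequality gives $\Pr(\theta\in\mathcal L)\ge3/4$.

Stop the run just before the number of observations in $V_\theta$ would exceed that threshold. The stopped run determines whether $\theta\in\mathcal L$. By (1), its laws under $\bar y_\theta$ and $f_\theta$ have divergence at most $1/32$. Pinsker's inequality gives

$$P_{f_\theta}(\theta\in\mathcal L)\ge3/4-1/8\ge1/2.$$

Suppose $|Z_\theta|\ge d/2$. For a pair $S\subset Z_\theta$, obtain $\theta^S$ by raising these two coordinates to $L$. There are at least $d^2/16$ such pairs. At any $\mathbf x$, the functions $f_\theta$ and $f_{\theta^S}$ can differ only if $S$ contains the first index maximizing $x_i$ over $Z_\theta$. At most a fraction $4/d$ of the pairs do so.

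The average of $\mathrm{KL}(P_{f_\theta}\|P_{f_{\theta^S}})$ over $S$ is therefore at most $2\nu/d$. Lemma 1 and Jensen's inequality yield

$$\sum_SP_{f_{\theta^S}}(\theta\in\mathcal L)\ge\frac{d^2}{64}e^{-4\nu/d}.$$

Sum over the at least $2^{d-1}$ vertices with $|Z_\theta|\ge d/2$. The left side totals at most $\sum_{\theta'}\mathbb E_{f_{\theta'}}|\mathcal L|\le2^d(1+16\nu)$. Thus

$$d^2\le128(1+16\nu)e^{4\nu/d}.$$

For large $d$, this forces $\nu>(d\log d)/8$. ∎

### 3.3 The variance-independent lower bound

Here we use zero noise, which satisfies Assumption 3 for every $\sigma$.

**Lemma 4.** $n\ge cB_-\log(1/\varepsilon)$.

*Proof.* **(a) The coefficient $d$, for every $\kappa>1$.** Let $\theta$ be uniform on $\mathcal X$. Let $h(\mathbf x)$ be $\|\mathbf x-\theta\|$ rounded up to an integer power of $\kappa$, with $h(\theta)=0$. Then $y=h^\alpha$ satisfies Assumptions 1–2.

Set $\eta^\alpha=2\varepsilon$. With probability at least $1/2$, some sampled solution is at distance less than $\eta$ from $\theta$. Fix the algorithm's randomness so that this remains true.

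Let $\Gamma$ count the realizable sequences of fewer than $n$ observed values of $h$, all at least $\eta$. Each sequence determines the next sampled solution. Considering the first solution at distance less than $\eta$ gives $1/2\le\Gamma(2\eta)^d$.

The values in these sequences lie in $\{1,\kappa^{-1},\dots,\kappa^{-J}\}$, where $J=\lfloor\log_\kappa(1/\eta)\rfloor$. Call a value a *record* if it is smaller than all earlier values. Suppose $h(\mathbf x)$ is not a record, and the latest record occurred at $\mathbf z$. The triangle inequality shows that the known quantity $D=\|\mathbf x-\mathbf z\|+h(\mathbf z)$ satisfies

$$D/3\le h(\mathbf x)\le\kappa D.$$

So $h(\mathbf x)$ has at most $m=\lfloor\log_\kappa3\rfloor+2$ possible values.

A sequence is therefore determined by its set of record values and a word of length less than $n$ over $m+1$ letters. With $w=\min\{1,\sqrt\kappa-1\}$,

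$$\Gamma\le(m+1)^n\sum_{i\le n}\binom{J+1}i\le\left(\frac{m+1}w\right)^n(1+w)^{J+1}\le2C^n\eta^{-1/2}.$$

For $\eta\le1/16$, it follows that $1/2\le2C^n\eta^{d/4}$. Hence $n\ge cd\log(1/\varepsilon)$.

**(b) The coefficient $k^d$, for any integer $k\ge2$ with $\kappa>2k-1$.** Choose $\gamma\in(0,1/k)$ with $(1-k\gamma)/(k-1)\ge2/u$. In each side of a cube $Q$ of side $L$, place $k$ equally spaced intervals of length $\gamma L$, with one at each end. Their products are the $K=k^d$ *children* of $Q$. Distinct children are at distance at least $2L/u$.

Put $D_Q(\mathbf x)=\max_{\mathbf z\in Q}\|\mathbf x-\mathbf z\|\ge L/2$. For a child $Q'$, define the hole

$$H(Q')=\{\mathbf x:\kappa\operatorname{dist}(\mathbf x,Q')<D_Q(\mathbf x)\}.$$

Since $D_Q(\mathbf x)\le\operatorname{dist}(\mathbf x,Q')+L$, its points are at distance less than $L/u$ from $Q'$. The holes of siblings are thus disjoint.

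Let $J$ be the largest integer with $(\gamma^{J-1}/2)^\alpha\ge4\varepsilon$. Choose $\mathcal X=Q_0\supset\dots\supset Q_J$ by taking independent uniform children, and let $\theta$ be the center of $Q_J$. If $j\ge1$ is the first index with $\mathbf x\notin H(Q_j)$, set $y(\mathbf x)=D_{Q_{j-1}}(\mathbf x)^\alpha$. If there is no such index, set $y(\mathbf x)=\|\mathbf x-\theta\|^\alpha$. In the first case,

$$\|\mathbf x-\theta\|\le D_{Q_{j-1}}(\mathbf x)\le\kappa\operatorname{dist}(\mathbf x,Q_j)\le\kappa\|\mathbf x-\theta\|,$$

so Assumptions 1–2 hold. In that case we also have $y(\mathbf x)\ge4\varepsilon$. Hence, with probability at least $3/4$, some sampled solution lies in all $J$ holes.

Consider a player who knows $Q_0,\dots,Q_j$ and advances one level by correctly guessing $Q_{j+1}$. The player can simulate an observation at $\mathbf x$ as follows. Its value is already known if $j=J$, if $\mathbf x$ misses a known hole, or if it lies in no hole of a child of $Q_j$. Otherwise the player guesses the unique child whose hole contains $\mathbf x$. A wrong guess determines the value. After a correct guess, the player repeats this procedure at the next level.

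Each observation causes at most one wrong guess. So, with probability at least $3/4$, the player reaches level $J$ with at most $n$ wrong guesses.

If necessary, let the player continue guessing until level $J$. On entry to each level, the next child is conditionally uniform. With probability at least $1/2$, that level therefore takes at least $\lfloor K/2\rfloor$ wrong guesses. The number $X\le J$ of such levels has mean at least $J/2$, so $\Pr(X\ge J/4)\ge1/3$. Since $3/4+1/3>1$, the two events intersect, and

$$n\ge\lfloor K/2\rfloor J/4\ge ck^d\log(1/\varepsilon).$$

To obtain $B_-$, use (a) for $\kappa\le3$. For $\kappa>3$, use (b) with $k=p$, or with $k=p-1$ if $\kappa=2p-1$. ∎

### 3.4 The upper bound

The algorithm is built from *sweeps*, each of which shrinks a cube by a fixed factor. We first describe sweeps in terms of near/far answers, and then produce these answers from noisy observations.

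Fix an integer $k\ge1$, an offset $s\in[0,1)$, and $\lambda$ with $\kappa<\lambda<2k+s$. All three will depend only on $\kappa$. Let $Q\subset\mathcal X$ be a cube of side $L$, with $L\le1/2$ if $s>0$.

Through Lemma 5, measure lengths in units of $r=L/(2k)$. Translate and reflect coordinates so that $Q=[0,2k]^d$ and $[0,2k+s]^d\subset\mathcal X$. This is possible because, when $L\le1/2$, every coordinate has room at least $1/4\ge r$ on one side. Put

$$G=\{1,3,\dots,2k-1\},\qquad G'=\{2,4,\dots,2k-2\}.$$

Each sweep has a set $E$ of *end values*. A *probe* is a solution $\mathbf x$ with a marked coordinate $i$ such that $x_i\in E$. It is either *light* or *heavy*, and it is answered *near* or *far*. All coordinates start unresolved, and two rules apply.

1. The first near answer with marked coordinate $i$ *resolves* $i$ and assigns it the interval $I_i=[0,2k]\cap[x_i-\lambda,x_i+\lambda]$.
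2. A near answer to a light probe $\mathbf x$ triggers a *follow-up*. For every unresolved $j$ and every $e\in E$, make a heavy probe, marked $j$, at $\mathbf x$ with its $j$th coordinate replaced by $e$.

**Face sweep.** Here $E=\{2k+s\}$. For $i=1,\dots,d$, probe the points with $x_i=2k+s$ and all other coordinates in $G$, as long as $i$ is unresolved. These probes are marked $i$. They are light if $k\ge2$ and heavy if $k=1$. Coordinates left unresolved receive $I_i=[0,2k+s-1]$.

**Shell sweep.** Here $k\ge2$, $s=0$ and $E=\{0,2k\}$. Maintain the set $U$ of unresolved coordinates and a set of labels $\mathcal W\subset G^{[d]\setminus U}$. Initially $\mathcal W$ contains the empty label.

While $U$ and $\mathcal W$ are nonempty, choose $\mathbf w\in\mathcal W$ and run a *round*. For each $i\in U$, the round makes light probes, marked $i$, at all points that agree with $\mathbf w$ outside $U$ and satisfy

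$$x_j\in G'\ \ (j\in U,\ j<i),\qquad x_i\in E,\qquad x_j\in G\ \ (j\in U,\ j>i).$$

If all answers are far, the round is *complete* and $\mathbf w$ is deleted. Otherwise the round is interrupted at its first near answer. After the follow-up, every label in $\mathcal W$, including $\mathbf w$, is replaced by all its extensions to the newly resolved coordinates. Coordinates left unresolved at the end receive $I_i=[1,2k-1]$.

Put $\rho=\max\{\lambda-s,\,2k+s-1\}/(2k)<1$. Either sweep returns a subcube of $Q$ that contains $\prod_iI_i$ and has side $\rho$ times that of $Q$.

Call the answers *reliable* if the following hold.

- **(R1)** Every probe answered near is within distance $\lambda$ of $\mathbf x^*$.
- **(R2)** Every heavy probe within distance $1$ of $\mathbf x^*$ is answered near.
- **(R3)** The first light probe within distance $1$ of $\mathbf x^*$, if there is one, is answered near.

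Condition (R3) concerns only one probe. This is what lets us avoid a union bound over exponentially many far answers.

**Lemma 5.** *For any answers, the number of probes is at most $d$ for the face sweep with $k=1$, at most $Cdk^d$ for the face sweep with $k\ge2$, and at most $Ck^d$ for the shell sweep. At most $d$ light probes are answered near, and at most $2d^2$ probes are heavy. If $\mathbf x^*\in Q$ and the answers are reliable, the returned cube contains $\mathbf x^*$.*

*Proof.* Each light near answer resolves a new coordinate and triggers at most $2d$ heavy probes. Apart from follow-ups, the face sweep makes at most $dk^{d-1}$ probes.

In the shell sweep, a round with $|U|=m$ has at most

$$2\sum_{l=1}^m(k-1)^{l-1}k^{m-l}=2\big(k^m-(k-1)^m\big)\le2k^m$$

light probes. The potential $|\mathcal W|k^{|U|}$ starts at $k^d$. It is unchanged by extending labels, and it drops by $k^m$ in a complete round. Complete rounds therefore use at most $2k^d$ probes in total.

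Interrupted rounds have distinct values of $m$, so they use at most $2\sum_{m\le d}k^m\le4k^d$ light probes. Since $d^2\le Ck^d$ for $k\ge2$, the counts follow.

Now assume $\mathbf x^*\in Q$ and reliability. By (R1), $x_i^*\in I_i$ for every resolved $i$. Call $i$ *extreme* if $x_i^*$ is within distance $1$ of $E$. An unresolved coordinate that is not extreme also has $x_i^*\in I_i$. It remains to show that every extreme coordinate is resolved. For $k=1$ this is immediate from (R2).

For $k\ge2$, suppose an extreme coordinate $i$ is never resolved. We claim that some light probe is within distance $1$ of $\mathbf x^*$. In the face sweep, this holds because all of face $i$ is probed.

In the shell sweep, fix $\mathbf z\in G^d$ within distance $1$ of $\mathbf x^*$. Since $U$ never becomes empty, some complete round deletes the label that is a restriction of $\mathbf z$. Let $i'$ be the smallest extreme index in $U$ during that round. For $j\in U$ with $j<i'$, the value $x_j^*\in(1,2k-1)$ is within distance $1$ of $G'$. So one of the round's probes marked $i'$ is within distance $1$ of $\mathbf x^*$, proving the claim.

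By (R3), the first such light probe is answered near. Its follow-up includes a heavy probe marked $i$ within distance $1$ of $\mathbf x^*$. By (R2), this resolves $i$, a contradiction. ∎

We return to the original units. To the three cases of Lemma 5, associate respectively

$$(A,B)=(d\log(2d),\,d),\qquad(dk^d,\,dk^d),\qquad(k^d,\,k^d).$$

The next proof uses a sequential test with growing samples and moving thresholds. Related tests appear in biased-coin search (Grossman and Moshkovitz, 2016).

**Lemma 6.** *Let $v\in\mathbb R$, $0<\delta\le1$ and $0<\Delta\le(\lambda^\alpha-\kappa^\alpha)r^\alpha/5$. A sweep can be run with never more than*

$$C\big(B+A\sigma^2\Delta^{-2}\log(2/\delta)\big)$$

*observations. If $\mathbf x^*\in Q$ and $y^*\le v\le y^*+\Delta$, its output contains $\mathbf x^*$ with probability at least $1-6\delta$.*

*Proof.* Put $\tau=v+(\kappa r)^\alpha$. Under the condition on $v$,

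$$\|\mathbf x-\mathbf x^*\|\le r\ \Rightarrow\ y(\mathbf x)\le\tau,\qquad\|\mathbf x-\mathbf x^*\|>\lambda r\ \Rightarrow\ y(\mathbf x)\ge\tau+4\Delta.\tag{3}$$

Let $W\le CB$ be the bound on the number of probes from Lemma 5. Let $\ell\ge0$ be the smallest integer with $2^\ell\ge\log_2W$, and put $\Lambda=2\sigma^2\Delta^{-2}\log(16/\delta)$. Every probe uses fresh observations.

A heavy probe averages $1+\lfloor2^\ell\Lambda\rfloor$ observations, and answers near if the mean is at most $\tau+2\Delta$. In either case of (3), it errs with probability at most $\delta/W$.

A light probe proceeds through stages $l=0,\dots,\ell$. Let $\bar Y_l$ be the mean of its first $1+\lfloor8^l\Lambda\rfloor$ observations, and set

$$\Delta_l=2^{-l}\Delta,\qquad\tau_l=\tau+4\Delta-3\Delta_l.$$

The probe stops and answers far at the first stage with $\bar Y_l>\tau_l$. If there is no such stage, it answers near. The subgaussian tail bound gives

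$$\Pr(|\bar Y_l-y(\mathbf x)|>\Delta_l)\le\pi_l:=2(\delta/16)^{2^l}.$$

If $y(\mathbf x)\le\tau$, a far answer has probability at most $\sum_l\pi_l\le\delta$. If $y(\mathbf x)\ge\tau+4\Delta$, a near answer has probability at most $\pi_\ell\le\delta/W$. These bounds hold conditionally on the past, so the answers are reliable with probability at least $1-2\delta$.

To control the cost, charge $8^l$ to a light probe that answers far at a stage $l\ge1$. This outcome requires

$$\bar Y_l-\bar Y_{l-1}>\tau_l-\tau_{l-1}=\Delta_l+\Delta_{l-1}.$$

Whatever the value of $y(\mathbf x)$, it has probability at most $2\pi_{l-1}$. The expected charge of a probe is thus at most $\sum_{l\ge1}2\cdot8^l\pi_{l-1}\le4\delta$.

If the total charge exceeds $W$, abort and return any subcube of side $\rho L$. By Markov's inequality, this has probability at most $4\delta$.

For $k\ge2$, the number of observations is now always at most

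$$W+\Lambda\big(2W+(d+1)8^\ell+2d^2\,2^\ell\big).$$

The term $(d+1)8^\ell$ covers the light near answers and the probe that causes an abort. Since $2^\ell\le Cd$ and $d^4\le Ck^d$, this has the required order. For $k=1$, there are only $d$ heavy probes, and $2^\ell\le C\log(2d)$. ∎

The next lemma removes the need for an estimate $v$ of $y^*$.

**Lemma 7.** *With at most $C(B+A\sigma^2L^{-2\alpha}\log(2/\delta))$ observations, one can return a subcube of $Q$ of side $L/2$ that, if $\mathbf x^*\in Q$, contains $\mathbf x^*$ with probability at least $1-C\delta$.*

*Proof.* Choose a constant integer $T$ with $(\kappa\rho^T)^\alpha\le4^{-\alpha}/2$, and put

$$\Delta=\min\left\{\frac{\lambda^\alpha-\kappa^\alpha}5\left(\frac{\rho^TL}{2k}\right)^\alpha,\ \frac14\left(\frac L4\right)^\alpha\right\}=cL^\alpha.$$

A mean of $1+\lfloor2\sigma^2\Delta^{-2}\log(2/\delta)\rfloor$ observations estimates an objective value to within $\Delta$ with probability at least $1-\delta$. Let $\hat y$ be such an estimate at the center of $Q$. If it is accurate and $\mathbf x^*\in Q$, then one of the numbers

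$$v_j=\hat y+\Delta-j\Delta,\qquad j\in\mathbb Z,\quad 0\le j\le2+(\kappa L)^\alpha/\Delta,$$

lies in $[y^*,y^*+\Delta]$. There are at most $C$ such numbers.

For each $v_j$, run $T$ successive sweeps starting from $Q$, and estimate the objective at the center of the final cube. Let $\mathbf z$ be the center with the smallest estimate.

With probability at least $1-C\delta$, all estimates are accurate and one of the final cubes contains $\mathbf x^*$. On this event,

$$\|\mathbf z-\mathbf x^*\|^\alpha\le y(\mathbf z)-y^*\le(\kappa\rho^TL)^\alpha+2\Delta\le(L/4)^\alpha.$$

Return a subcube of $Q$ of side $L/2$ containing all points of $Q$ within distance $L/4$ of $\mathbf z$. The procedure uses a constant number of sweeps and estimates, so Lemma 6 gives the cost. ∎

*Proof of Theorem 1.* The lower bound follows from the initial cost in Section 3.1 and Lemmas 3 and 4.

For the upper bound, apply Lemma 7 repeatedly to obtain $\mathcal X=Q_0\supset\dots\supset Q_J$. Use $\delta_j=4^{-\alpha(J-j)}$ when halving $Q_j$. Carpentier et al. (2026) use a confidence schedule of this kind for one-dimensional convex problems. Choose the sweeps as follows.

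- For $Q_0$, take $k=q$ and $s=0$, which is allowed because $\kappa<2q$. Use the shell sweep if $q\ge2$, and the face sweep otherwise.
- For later cubes, take $k=p$. Use the shell sweep if $p\ge2$ and $\kappa<2p$. Otherwise use the face sweep with $s\in[0,1)$ such that $\kappa<2p+s$. These choices give $(A,B)=(A_+,B_+)$.

Sample and output the center of $Q_J$. The cubes are nested, so if $\mathbf x^*$ is first lost when halving $Q_j$, the error is at most $\kappa^\alpha2^{-\alpha j}$. The expected error is therefore at most

$$\kappa^\alpha2^{-\alpha J}+C\sum_{j<J}\delta_j2^{-\alpha j}\le C2^{-\alpha J}.$$

Take the smallest $J\ge1$ that makes this at most $\varepsilon$. Then $J\le C\log(1/\varepsilon)$ and $4^{\alpha J}\le C/\varepsilon^2$.

If $q\ge2$, the first halving costs at most $Cq^d(1+\sigma^2J)$. The other halvings, together with the first if $q=1$, cost at most

$$C\sum_{j<J}\big(B_++A_+\sigma^24^{\alpha j}(J-j)\big)\le C\big(B_+J+A_+\sigma^24^{\alpha J}\big).$$

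The total is at most $C\,\Phi(A_+,B_+)$. ∎

In summary, the minimax budget is determined up to dimension-free constants, at every noise level, when $2\le\kappa<3$ or $2p-1<\kappa<2p$ with $p\ge2$. The coefficient of $\sigma^2/\varepsilon^2$ is also determined at odd integers and on the intervals $[\kappa_p,2p+1)$. The gaps displayed in Theorem 1 for the other entries remain open, and the upper bounds assume that the parameters of the class are known.
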